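# The Minimum-Norm Solution Is Nearly the Worst Feasible Point in Sparse Gaussian Elastic Net Split Feasibility

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many strongly convergent CQ-type algorithms return the minimum-norm solution of a split feasibility problem. We study the accuracy of this point in elastic net regression when the constraint level is $1+b$ times the penalty of the true signal. Suppose that the $K\times L$ design is Gaussian with $K/L\le\delta<1$, the signal has $n=o(K/\log(eL/K))$ bounded nonzero entries, and the noise does not dominate the effect of the buffer $b$. We find the exact asymptotic error and prove that, with probability tending to one, it is at least $3/4$ of the largest error of any feasible point. The ratio tends to $1$ if $K/L\to0$.

For sign signals with one nonzero entry in each of $n$ blocks, and $n\log(L/n)\le K\le L/132$, we also prove a lower bound for every design and every convex constraint containing these signals with margin $b$. For noiseless data and suitable dimensions, an explicit design attains this bound up to a constant. On these signals it beats the Gaussian design by a factor of order $\sqrt{\log(L/K)}$.

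## 1. Introduction

Given closed convex sets $\mathcal C\subseteq\mathbb R^L$ and $\mathcal Q\subseteq\mathbb R^K$ and a matrix $\mathcal F\in\mathbb R^{K\times L}$, the *split feasibility problem* of Censor and Elfving [5] asks for a point of

$$\Omega=\mathcal C\cap\mathcal F^{-1}(\mathcal Q).\tag{1.1}$$

Key words and phrases: Split Feasibility Problem; Minimum-Norm Solution; Elastic Net; Lower Bound; Gaussian Design
2020 Mathematics Subject Classification: 47J25, 62J07, 90C25, 94A12

Byrne's CQ algorithm [4] and Yang's half-space version [21] find some point of $\Omega$. A vanishing shrinkage toward the origin, as in Wang and Xu [19], singles out the minimum-norm solution $P_\Omega(0)$. Hung [10] recently combined such shrinkage with alternated inertia, a conjugate-gradient-type direction and adaptive step sizes, and obtained the same limit. Rates of convergence to limits of this kind are studied in [2].

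The application in [10] is the recovery of an $n$-sparse signal $x^\dagger$ from $y=\mathcal Fx^\dagger+\varepsilon$. With $g(x)=(1-\lambda)\|x\|_1+\lambda\|x\|_2^2$, the sets are

$$\mathcal C=\{x\mid g(x)\le(1+b)g(x^\dagger)\},\qquad \mathcal Q=\{z\mid\|z-y\|_2^2\le\varphi\}.\tag{1.2}$$

There $\mathcal F$ is Gaussian, $\varphi=K\sigma^2$ for noise of variance $\sigma^2$, and the buffer $b=0.05$ places $x^\dagger$ inside $\mathcal C$. The limit $P_\Omega(0)$ does not depend on the control parameters, so no tuning or acceleration can change its distance from $x^\dagger$. We ask how large this distance is, and how far it can be reduced by changing $\mathcal F$, $\mathcal C$ and $\mathcal Q$.

The closest earlier result is due to Berk, Plan and Yilmaz [3, Theorem V.1]. They showed that the noise-normalized loss of the constrained Lasso with a mistuned radius diverges as the noise vanishes. When the solution is not unique, they define the estimator to be the *worst* solution, which leaves open whether a natural selection does better. The order $\sqrt{\log(eL/K)/K}$ below is familiar from the Kashin–Garnaev–Gluskin theorem (see [7]). The expression $2\log(L/K)/K$ occurs in the minimax squared error of the Lasso over $\ell_1$-balls [6]. These results do not locate $P_\Omega(0)$ within $\Omega$.

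We prove the following.

- For Gaussian designs, under assumptions (A1)–(A4) below, the error of $P_\Omega(0)$ is given by an explicit asymptotic formula. It is at least $3/4$ of the largest error in $\Omega$, and is asymptotically the largest if $K/L\to0$ (Theorem 3.1).
- Let $n\le K\le L/132$ and $\varrho=n\log(L/n)/K\le1$. For every design, and all convex constraints that keep the signal feasible and contain the block sign signals with margin $b\le1$, the relative error is at least $\frac b{400}\sqrt{\varrho/\log(e/\varrho)}$ for more than half of these signals (Theorem 3.2).
- For noiseless data and $K=2np$, $L=np^d$, with $d\ge2$ fixed and $p$ a large prime, an explicit design attains this order on those signals. The Gaussian design does not (Example 4.1).

The Gaussian analysis uses Gordon's inequalities [8, 9] in the manner of Stojnic [17] and Thrampoulidis, Oymak and Hassibi [18]. Related computations for minimum-$\ell_1$ interpolation appear in [13], and Lemma 3.3 is a relative of the quotient property of [20]. The bound for arbitrary designs uses a block version of Alon's rank argument [1]; see also [12]. To our knowledge, the comparison with the worst feasible point and the matching bounds over all designs are new.

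Section 2 collects the tools, Section 3 proves the two theorems, Section 4 gives the examples, and Section 5 concludes.

## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $h_S$ for the restriction of $h$ to a set $S$ of coordinates, and $\mathbf e_i$ for the coordinate vectors. The symbols $Z$ and $\xi$ denote a standard Gaussian variable and vector. The Gaussian width of a compact set $T$ is $w(T)=\mathbb E\max_{z\in T}\langle\xi,z\rangle$. Soft thresholding is the coordinatewise map $\operatorname{soft}_\theta(x)=\operatorname{sign}(x)(|x|-\theta)_+$.

**Lemma 2.1** ([8, 9]). *Let $G$ be a standard Gaussian matrix with $K$ rows, $T$ a nonempty compact set, and $\gamma>0$. Each of the following holds with probability at least $1-e^{-\gamma^2/2}$.*

(i) *If $T$ consists of unit vectors, then $\min_{z\in T}\|Gz\|\ge\sqrt{K-1}-w(T)-\gamma$.*

(ii) *If $T$ is convex and $\|z\|\le\rho$ on $T$, then $\min_{z\in T}\|Gz\|\le\max\{0,\rho(\sqrt K+\gamma)-w(T)\}$.*

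Part (ii) combines Gordon's bound $\mathbb E\min_{\|y\|=1}\max_{z\in T}\langle y,Gz\rangle\ge w(T)-\rho\sqrt K$ with Gaussian concentration and the minimax theorem.

**Lemma 2.2** (Weil; [14, Theorem 5.38]). *If $p$ is prime and $P\in\mathbb F_p[t]$ has degree $j$ with $1\le j<p$, then $\big|\sum_{t\in\mathbb F_p}e^{2\pi iP(t)/p}\big|\le(j-1)\sqrt p$.*

The constant $3/4$ will come from part (iii) of the next lemma, whose proof uses the classical sign-change method [11].

**Lemma 2.3.** *Let $\tau>0$, and let $X$ have the law of $|Z|-\tau$ given $|Z|>\tau$. Put $m=\mathbb EX$ and $\omega^2=\operatorname{Var}X$. Then:*

(i) *$\mathbb EX^2=1-\tau m$ and $(\tau+m)m=1-\omega^2$;*

(ii) *$\mathbb EX^k\asymp\tau^{-k}$ for $1\le k\le4$ when $\tau$ is bounded away from zero, and $\tau m\to1$ as $\tau\to\infty$;*

(iii) *$\mathbb E(X-m)_+^2\le2\omega^2/e$.*

*Proof.* The density $f$ of $X$ is proportional to $e^{-\tau x-x^2/2}$ on $[0,\infty)$. Integration by parts gives $\mathbb E[X(\tau+X)]=1$, which is (i). The density of $\tau X$ is proportional to $e^{-x-x^2/(2\tau^2)}$, which gives (ii).

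For (iii), let $f_1$ be the density of $m-\omega+\omega E$, where $E$ is standard exponential. This variable has the same mean and variance as $X$. Thus $f-f_1$ annihilates all polynomials of degree at most two, and so changes sign at least three times.

On the common support, $\log f-\log f_1$ is strictly concave and tends to $-\infty$. To the left of it, at most one of the densities is present. The sign pattern of $f-f_1$ must therefore be $+,-,+,-$, with changes at points $x_1<x_2<x_3$.

Let $P$ be the quadratic interpolating $\phi(x)=(x-m)_+^2$ at these points. Since $\phi'$ is convex, the third divided differences of $\phi$ are nonnegative. Hence $\phi-P$ has, weakly, the sign of $\prod_j(x-x_j)$, and

$$\int\phi\,(f-f_1)=\int(\phi-P)(f-f_1)\le0 .$$

Finally, $\int\phi f_1=\omega^2\,\mathbb E(E-1)_+^2=2\omega^2/e$. ■

## 3. Main Results

We first consider a sequence of problems (1.1)–(1.2) with $K\to\infty$. The constants $\lambda\in[0,1)$, $\delta\in(0,1)$ and $M\ge1$ are fixed, while all other quantities may vary with $K$. Put $\Lambda=\log(eL/K)$.

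**Assumptions.**

(A1) $K\le\delta L$, and $\mathcal F$ is obtained from a standard Gaussian $K\times L$ matrix $G$ either by dividing by $\sqrt K$ or by normalizing the columns.

(A2) The signal $x^\dagger\ne0$ is deterministic and supported in a set $S$ of size $n$, with $\|x^\dagger\|_\infty\le M$ and $n\Lambda=o(K)$.

(A3) $0<b\le1$. We put $s=b\,g(x^\dagger)/(1-\lambda)$.

(A4) $\varepsilon\sim\mathcal N(0,\sigma^2I_K)$ is independent of $G$, $\varphi=K\sigma^2$, and $\nu:=\sqrt\varphi\le Ms\sqrt{\Lambda/K}$. The case $\sigma=0$ is allowed.

The abbreviation "w.h.p." means with probability tending to one. All $o(\cdot)$ terms are bounded by deterministic sequences.

For $\theta>0$, define

$$q(\theta)=\frac LK\,\mathbb P(|Z|>\theta),\qquad m(\theta)=\mathbb E\big[|Z|-\theta\,\big|\,|Z|>\theta\big],\qquad V(\theta)=\frac LK\,\mathbb E(|Z|-\theta)_+^2 .$$

Let $\tau_0$ satisfy $q(\tau_0)=1$. Both $q(\theta)$ and $q(\theta)m(\theta)$ decrease strictly to zero, so there is a unique $\tau\ge\tau_0$ with

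$$\nu\sqrt K\,q(\tau)m(\tau)=(1-q(\tau))\,s.\tag{3.1}$$

Write $q=q(\tau)$ and $m=m(\tau)$, and set

$$r=\frac s{m\sqrt K},\qquad R=\sqrt{r^2+2r\nu},\qquad\kappa=r+\nu.\tag{3.2}$$

Equation (3.1) says that $r=q\kappa$ and $\nu=(1-q)\kappa$. We also define $\alpha,\beta>0$ by

$$\beta^2=\kappa^2V(\tau)=\kappa^2q(1-\tau m),\qquad\alpha^2=R^2-\beta^2=\kappa^2q(1-q+\tau m).\tag{3.3}$$

Then $\alpha^2+\beta^2+\nu^2=\kappa^2$.

**Lemma 3.1.** *Under* (A1)–(A4):

(i) *$\tau\asymp\sqrt\Lambda$, $\ \alpha\asymp R\asymp\kappa\asymp s\sqrt{\Lambda/K}$, and $V(\tau)\le1-c$ for some constant $c>0$;*

(ii) *$\kappa=o(\|x^\dagger\|)$ and $\sqrt n\,\kappa+\kappa^2=o(s)$;*

(iii) *if $K/L\to0$, then $\beta=o(\kappa)$ and $r\sim s\sqrt{2\log(L/K)/K}$.*

*Proof.* Gaussian tail estimates and $K\le\delta L$ give $\tau_0\asymp\sqrt\Lambda$. By Lemma 2.3, $c\le\tau m<1$. Thus $r\ge s\tau_0/\sqrt K$, and (A4) gives $\nu=O(r)$, that is, $q\asymp1$.

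Consequently $\mathbb P(|Z|>\tau)\asymp K/L$. This yields $\tau\asymp\sqrt\Lambda$, and $\tau\sim\sqrt{2\log(L/K)}$ when $K/L\to0$. Parts (i) and (iii) now follow from (3.2), (3.3) and Lemma 2.3(ii).

By (i) and (A2), $\kappa=o(s/\sqrt n)$. Also $g(x^\dagger)\le M\sqrt n\|x^\dagger\|$, so $s/\sqrt n=O(\|x^\dagger\|)=O(\sqrt n)$. This proves (ii). ■

Two observations connect the constraints to Lemma 2.1. First, expanding $g$ gives, for every $h$,

$$\Big|g(x^\dagger+h)-g(x^\dagger)-(1-\lambda)\|h_{S^c}\|_1-\lambda\|h\|^2\Big|\le2M\sqrt n\,\|h\|.\tag{3.4}$$

Second, $\mathcal F=K^{-1/2}GD^{-1}$ for a diagonal matrix $D$. Since $\log L=o(K)$, concentration of the column norms gives $\|D-I\|=o(1)$ w.h.p. Write $\varepsilon=\sigma\xi_0$, so that $\widehat G=[G,\xi_0]$ is standard Gaussian. Then

$$\mathcal F(x^\dagger+h)\in\mathcal Q\iff K^{-1/2}\big\|\widehat G(D^{-1}h,-\nu)\big\|\le\nu.\tag{3.5}$$

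**Lemma 3.2.** *Assume* (A1)–(A4) *and let $\theta\in\{\tau,\tau+m\}$. W.h.p., every $h$ with $x^\dagger+h\in\Omega$ satisfies $\|h\|=O(\kappa)$ and*

$$\sqrt{\|h\|^2+\nu^2}\le\nu+\theta mr+\sqrt{V(\theta)}\,\|h_{S^c}\|+o(\kappa),\tag{3.6}$$

*uniformly in $h$.*

*Proof.* Put $\eta=K^{-1/4}$ and

$$\psi(h)=\theta K^{-1/2}\|h_{S^c}\|_1+\sqrt{V(\theta)}\,\|h_{S^c}\|.$$

For $1\le j\le\lceil1/\eta\rceil$, let $T_j$ be the set of unit vectors $(h,h_0)\in\mathbb R^{L+1}$ with $\psi(h)\le j\eta$. With $\Xi=\|\operatorname{soft}_\theta(\xi_{S^c})\|$, we have on $T_j$

$$\langle\xi_{S^c},h_{S^c}\rangle\le\theta\|h_{S^c}\|_1+\Xi\|h_{S^c}\|\le j\eta\sqrt K+\big(\Xi-\sqrt{KV(\theta)}\big)_+ .$$

The variable $\Xi$ has mean at most $\sqrt{KV(\theta)}$. It is a $1$-Lipschitz function of $\xi$, so its variance is at most $1$. Adding the remaining $n+1$ coordinates gives

$$w(T_j)\le j\eta\sqrt K+1+\sqrt{n+1}.$$

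Apply Lemma 2.1(i) with $\gamma=\eta\sqrt K$ and take a union bound over $j$. W.h.p., every unit vector $(h,h_0)$ satisfies

$$K^{-1/2}\|\widehat G(h,h_0)\|+\psi(h)\ge1-o(1).$$

Indeed, this is trivial if $\psi(h)>1$, and otherwise we use the least $j$ for which the vector lies in $T_j$.

Now let $x^\dagger+h\in\Omega$. By homogeneity, (3.5) and $\|D-I\|=o(1)$,

$$(1-o(1))\sqrt{\|h\|^2+\nu^2}\le\nu+\psi(h).$$

By (3.4), $\|h_{S^c}\|_1\le s+O(\sqrt n)\|h\|$. Since $\theta\sqrt{n/K}=o(1)$ and $s/\sqrt K=mr$, we obtain

$$(1-o(1))\sqrt{\|h\|^2+\nu^2}\le\nu+\theta mr+\sqrt{V(\theta)}\,\|h_{S^c}\|.$$

Here $\theta m\le1$ and $V(\theta)\le V(\tau)\le1-c$. Therefore $\|h\|=O(\kappa)$, and (3.6) follows. ■

The next lemma shows that $\Omega$ extends to distance about $\alpha$ in any prescribed direction supported in $S$.

**Lemma 3.3.** *Assume* (A1)–(A4)*, and let $\hat x$ be a deterministic unit vector supported in $S$. W.h.p., there is $h$ such that*

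$$x^\dagger+h\in\Omega,\qquad\|h\|\le2\kappa,\qquad\langle h,\hat x\rangle\le-\alpha+o(\kappa).$$

*Proof.* Let

$$B=\{z\mid z_S=0,\ \|z\|_1\le s,\ \|z\|\le\beta\},\qquad z^\xi=\kappa K^{-1/2}\operatorname{soft}_\tau(\xi_{S^c}).$$

For $k=1,2$, the sum $\sum_{i\notin S}(|\xi_i|-\tau)_+^k$ has mean $(1-n/L)Kq\,\mathbb EX^k$ and variance at most $Kq\,\mathbb EX^{2k}$. Chebyshev's inequality and Lemma 2.3 show that, w.h.p.,

$$\|z^\xi\|_1\sim s,\qquad\|z^\xi\|\sim\beta,\qquad\langle\xi,z^\xi\rangle\sim\kappa q\sqrt K\,(\mathbb EX^2+\tau m)=r\sqrt K .$$

Thus $(1-o(1))z^\xi\in B$ w.h.p. Since $0\in B$, it follows that $w(B)\ge(1-o(1))r\sqrt K$.

Fix a small $\eta>0$, put $\alpha_1=\sqrt{\alpha^2-4\eta\kappa^2}$, and define the convex set

$$T=\big\{\big((1-\eta)z-\alpha_1\hat x,\,-\nu\big)\ \big|\ z\in B\big\}.$$

Its points have squared norm at most $\beta^2+\alpha_1^2+\nu^2=(1-4\eta)\kappa^2$, hence norm at most $(1-2\eta)\kappa$. Also $w(T)=(1-\eta)w(B)$. Lemma 2.1(ii) with $\gamma=K^{1/4}$ gives, w.h.p.,

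$$K^{-1/2}\min_{v\in T}\|\widehat Gv\|\le\max\{0,(1-2\eta)\kappa-(1-\eta)r+o(\kappa)\}\le\nu .$$

Take a minimizing $z\in B$ and set $h=D\big((1-\eta)z-\alpha_1\hat x\big)$. By (3.5), $\mathcal F(x^\dagger+h)\in\mathcal Q$. Moreover, $\|h\|\le2\kappa$ and $\|h_{S^c}\|_1\le(1-\eta+o(1))s$. By (3.4) and Lemma 3.1(ii), $x^\dagger+h\in\mathcal C$ for large $K$.

Finally, $\langle h,\hat x\rangle=-\alpha_1+o(\kappa)$ and $\alpha-\alpha_1=O(\eta\kappa)$. Letting $\eta$ tend to zero sufficiently slowly proves the lemma. ■

We state the first theorem for a general sparse anchor $a$, so that it also covers the limits $P_\Omega(a)$ of Halpern-type methods. By Lemma 3.1(ii), the choice $a=0$ is always admissible.

**Theorem 3.1.** *Suppose that* (A1)–(A4) *hold. Let $a$ be deterministic and supported in $S$, with $R=o(\|x^\dagger-a\|)$. Then w.h.p. $\Omega\ne\emptyset$, and $u^*=P_\Omega(a)$ satisfies*

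$$\|u^*-x^\dagger\|=(1+o(1))R\tag{3.7}$$

*and*

$$\|u^*-x^\dagger\|\ge\frac34\max_{u\in\Omega}\|u-x^\dagger\|.\tag{3.8}$$

*If in addition $K/L\to0$, then w.h.p.*

$$\|u^*-x^\dagger\|=(1-o(1))\max_{u\in\Omega}\|u-x^\dagger\|,\qquad r\sim\frac{b\,g(x^\dagger)}{1-\lambda}\sqrt{\frac{2\log(L/K)}K}.\tag{3.9}$$

*Proof.* Put $\hat x=(x^\dagger-a)/\|x^\dagger-a\|$ and work on the events of Lemmas 3.2 and 3.3. Let $h^*=u^*-x^\dagger$, and let $h$ be the vector of Lemma 3.3. Expanding $\|u^*-a\|^2\le\|x^\dagger+h-a\|^2$ gives

$$\langle h^*,\hat x\rangle\le\langle h,\hat x\rangle+\frac{\|h\|^2}{2\|x^\dagger-a\|}\le-\alpha+o(\kappa).\tag{3.10}$$

From now on we use only (3.6), (3.10) and convexity, so we may measure all lengths in units of $\kappa$. In these units,

$$r=q,\qquad\nu=1-q,\qquad R^2=1-\nu^2,\qquad V(\tau)=\beta^2.$$

*The error of $u^*$.* By (3.3), $\nu+\tau mr=1-\beta^2$. Thus (3.6) with $\theta=\tau$ reads

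$$\sqrt{\|h\|^2+\nu^2}\le1-\beta^2+\beta\|h_{S^c}\|+o(1)\qquad(x^\dagger+h\in\Omega).\tag{3.11}$$

Squaring and using $\alpha^2=1-\beta^2-\nu^2$, we get

$$\|h_S\|^2+(1-\beta^2)\big(\|h_{S^c}\|-\beta\big)^2\le\alpha^2+o(1).$$

By (3.10), $\|h_S^*\|\ge\alpha-o(1)$. Since $1-\beta^2\ge c$, this forces $\|h^*_S\|=\alpha+o(1)$ and $\|h^*_{S^c}\|=\beta+o(1)$. Hence (3.7) holds.

*Comparison with the other feasible points.* Take $\theta=\tau+m$. Lemma 2.3 gives

$$\nu+\theta mr=1-q\omega^2,\qquad V(\theta)=q\,\mathbb E(X-m)_+^2\le\frac2e\,q\omega^2 .$$

Insert these into (3.6) and maximize the resulting quadratic in $\omega\sqrt q$. For $x^\dagger+h\in\Omega$ this yields

$$\sqrt{\|h\|^2+\nu^2}\le1-q\omega^2+\sqrt{2/e}\;\omega\sqrt q\,\|h\|+o(1)\le1+\frac{\|h\|^2}{2e}+o(1).\tag{3.12}$$

Suppose that (3.8) fails. By convexity, $\Omega$ then contains a point $x^\dagger+h$ with $\|h\|=\frac43\|h^*\|=\frac43R+o(1)$. Since $R\le1$, (3.12) implies

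$$1+\frac{R^2}3\le\sqrt{1+\frac{7R^2}9}\le1+\frac{8R^2}{9e}+o(1).$$

This is impossible for large $K$, because $R\asymp1$ and $e>8/3$. Thus (3.8) holds.

If $K/L\to0$, then $\beta=o(1)$, and (3.11) gives $\|h\|\le R+o(1)$ throughout $\Omega$. Together with (3.7) and Lemma 3.1(iii), this proves (3.9). ■

**Remark 3.1.** If $\sigma=0$, then $x^\dagger$ itself belongs to $\Omega$, yet the selected point has error $(1+o(1))r$. The proof also shows that $h_S^*=-\alpha\hat x+o(R)$. For $a=0$ the mechanism is therefore as follows: the buffer is spent on small entries outside $S$, which reproduce part of the data and allow the true entries to shrink. We do not claim that $3/4$ is the best constant.

We next allow arbitrary designs and constraints. Let $L=nN$, and divide the coordinates into $n$ blocks of length $N$. Write $Y_j\in\mathbb R^N$ for the $j$-th block of $Y\in\mathbb R^L$. The *block sign signals* are

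$$\mathcal X=\big\{x\mid x_j\in\{\pm\mathbf e_1,\dots,\pm\mathbf e_N\}\text{ for }j=1,\dots,n\big\}.$$

Each has norm $\sqrt n$. In place of (A1)–(A4) we assume only the following.

(B) $0<b\le1$, and $\mathcal F\in\mathbb R^{K\times L}$ is arbitrary. For each $x\in\mathcal X$, the sets $\mathcal C_x$ and $\mathcal Q_x$ are closed and convex, with $(1+b)\mathcal X\subseteq\mathcal C_x$ and $\mathcal Fx\in\mathcal Q_x$.

Let $u(x)$ be the minimum-norm point of $\mathcal C_x\cap\mathcal F^{-1}(\mathcal Q_x)$.

**Lemma 3.4.** *Assume* (B)*. Let $x\in\mathcal X$ and $\eta>0$ satisfy $\|u(x)-x\|\le b\eta\sqrt n$. Then the row space of $\mathcal F$ contains a vector $Y$ with $\|Y_j-x_j\|_\infty\le4\eta$ for at least $\lceil n/2\rceil$ indices $j$.*

*Proof.* Put $u=u(x)$ and $h=x-u$. By convexity, $x+b\operatorname{conv}\mathcal X\subseteq\mathcal C_x$, so $x$ is interior to $\mathcal C_x$. The sum rule for normal cones [16, Corollary 23.8.1] therefore applies. It gives $Y=u+W$, where $W$ is normal to $\mathcal C_x$ at $u$, and $-Y$ is normal to $\mathcal F^{-1}(\mathcal Q_x)$ at $u$.

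The latter set contains $x$ and is invariant under translation by $\ker\mathcal F$. Hence $\langle Y,h\rangle\ge0$ and $Y\perp\ker\mathcal F$.

For $x'\in\mathcal X$ we have $\langle W,h+bx'\rangle\le0$. Since $\|u\|\le\|x\|$,

$$b\langle W,x'\rangle\le\langle u-Y,h\rangle\le\sqrt n\,\|h\|\le b\eta n .$$

Maximizing over $x'$ gives $\sum_j\|W_j\|_\infty\le\eta n$. Also $\sum_j\|h_j\|_\infty\le\sqrt n\|h\|\le\eta n$. As $Y-x=W-h$, we get $\sum_j\|Y_j-x_j\|_\infty\le2\eta n$, and Markov's inequality finishes the proof. ■

For $n=1$, the next lemma is essentially Alon's bound [1]. Taking a product over the blocks gains the factor $n$ that we need.

**Lemma 3.5.** *Let $E\subseteq\mathbb R^{nN}$ be a subspace of dimension at most $K$, and let $0<\zeta\le1/2$. Suppose that, for at least half of all $x\in\mathcal X$, some $Y\in E$ satisfies $\|Y_j-x_j\|_\infty\le\zeta$ in at least $\lceil n/2\rceil$ blocks. Then, for every integer $\ell\ge1$,*

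$$\frac1N+(2\zeta)^{2\ell}\ge\frac18\Big[e\Big(1+\frac{2K}{n\ell}\Big)\Big]^{-\ell}.\tag{3.13}$$

*Proof.* Let $k=\lceil n/2\rceil$. One set of $k$ blocks works for a fraction at least $2^{-n-1}\ge8^{-k}$ of $\mathcal X$. Relabel these blocks as $1,\dots,k$. By averaging, we can fix the signs in these blocks, and the whole signal outside them, without decreasing this fraction.

We obtain a set $I\subseteq\{1,\dots,N\}^k$ with $|I|\ge(N/8)^k$, and vectors $Y^i\in E$ for $i\in I$, such that

$$|Y^i_{j,i_j}|\ge\tfrac12,\qquad|Y^i_{j,l}|\le\zeta\quad(l\ne i_j),\qquad j=1,\dots,k .$$

Define $\Phi:E\to\mathbb R^{N^k}$ by $\Phi(Y)_{(l_1,\dots,l_k)}=\prod_{j=1}^k(Y_{j,l_j})^\ell$. This is a homogeneous polynomial map of degree $k\ell$ in at most $K$ variables. Its image therefore spans a space $U$ with

$$\dim U\le\binom{K+k\ell-1}{k\ell}\le\Big[e\Big(1+\frac{2K}{n\ell}\Big)\Big]^{k\ell}.$$

For $i\in I$, the product form of $\Phi$ gives

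$$\|P_U\mathbf e_i\|^2\ge\frac{\Phi(Y^i)_i^2}{\|\Phi(Y^i)\|^2}=\prod_{j=1}^k\frac{(Y^i_{j,i_j})^{2\ell}}{\sum_l(Y^i_{j,l})^{2\ell}}\ge\big(1+N(2\zeta)^{2\ell}\big)^{-k}.$$

The sum of the left side over $I$ is at most $\operatorname{tr}P_U=\dim U$. Taking $k$-th roots yields (3.13). ■

**Theorem 3.2.** *Assume* (B)*. Suppose that $n\le K\le L/132$ and $\varrho=n\log(L/n)/K\le1$. Then, for more than half of all $x\in\mathcal X$,*

$$\frac{\|u(x)-x\|}{\|x\|}\ge\frac b{400}\sqrt{\frac\varrho{\log(e/\varrho)}}.\tag{3.14}$$

*Proof.* Put

$$A=\frac Kn,\qquad\Gamma=\log\frac e\varrho\ge1,\qquad\ell_0=\frac{\log N}{8\Gamma},\qquad\ell=\max\{1,\lfloor\ell_0\rfloor\}.$$

Then $\ell_0/2\le\ell\le A$. We claim that

$$N\ge(132A/\ell)^\ell.\tag{3.15}$$

For $\ell=1$ this is the hypothesis $L\ge132K$. Otherwise $\ell\le\ell_0\le A$. The function $z\mapsto z\log(132A/z)$ increases on $(0,A]$, so

$$\ell\log\frac{132A}\ell\le\ell_0\log\frac{1056\,\Gamma}\varrho\le\ell_0\big(7+2(\Gamma-1)\big)\le8\Gamma\ell_0=\log N .$$

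This proves (3.15).

Set $\eta=\frac1{100}\sqrt{\ell/A}$, so that $\frac1{400}\sqrt{\varrho/\Gamma}\le\eta\le\frac1{100}$. Suppose that $\|u(x)-x\|\le b\eta\sqrt n$ for at least half of $\mathcal X$. Lemmas 3.4 and 3.5, with $\zeta=4\eta$, give

$$\frac1N+(8\eta)^{2\ell}\ge\frac18\Big(\frac\ell{3eA}\Big)^\ell\ge\Big(\frac\ell{66A}\Big)^\ell .$$

However, $(8\eta)^2<\ell/(132A)$. Together with (3.15), this makes the left side smaller than $2(\ell/(132A))^\ell\le(\ell/(66A))^\ell$, a contradiction. ■

**Remark 3.2.** For $x^\dagger\in\mathcal X$, the elastic net set in (1.2) contains $(1+b/3)\mathcal X$, because $(1+b/3)^2\le1+b$. Thus (3.14) applies to it with $b/3$ in place of $b$. This set does not depend on the partition into blocks. Averaging over partitions gives the same bound for more than half of all vectors with exactly $n$ nonzero entries, each equal to $\pm1$.

**Remark 3.3.** When $K$ is comparable to $L$, an elementary bound is available for (1.2). For any design, if $x^\dagger\in\Omega$, then $u^*=P_\Omega(0)$ satisfies

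$$\|u^*-x^\dagger\|\ge\min\big\{s/\sqrt L,\ \|P_{\ker\mathcal F}\,x^\dagger\|\big\}.$$

Indeed, if the constraint defining $\mathcal C$ is active at $u^*$, then $\|u^*\|\le\|x^\dagger\|$ forces $\|u^*\|_1\ge\|x^\dagger\|_1+s$. If it is inactive, then $u^*\perp\ker\mathcal F$.

## 4. Examples and Application

**Example 4.1** (A design attaining the lower bound). Let $d\ge2$, and let $p\ge16d^2/(1-\lambda)^2$ be prime. Index $N=p^d$ coordinates by the polynomials $P\in\mathbb F_p[t]$ of degree at most $d$ with $P(0)=0$.

Let $\mathcal F_0$ be the real $2p\times N$ matrix whose column $P$ lists the real and imaginary parts of $p^{-1/2}e^{2\pi iP(t)/p}$ for $t\in\mathbb F_p$. This is a classical incoherent system; see [15]. Put

$$\mathcal F=\operatorname{diag}(\mathcal F_0,\dots,\mathcal F_0),\qquad K=2np,\qquad L=np^d .$$

**Proposition 4.1.** *For this design, take $x^\dagger\in\mathcal X$, $b>0$, $y=\mathcal Fx^\dagger$ and $\varphi=0$ in* (1.2)*. Then*

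$$\frac{\|P_\Omega(0)-x^\dagger\|}{\|x^\dagger\|}\le\frac{2\sqrt2\,d\,b}{1-\lambda}\sqrt{\frac nK}.\tag{4.1}$$

*Proof.* The following signed permutations preserve $g$, the norm and $\ker\mathcal F$:

- permutations of the blocks;
- a change of sign of one block;
- a translation $P\mapsto P+P_0$ within one block;
- a dilation $P(t)\mapsto P(ct)$, with $c\in\mathbb F_p^\times$, within one block.

They act transitively on $\mathcal X$. We may therefore assume that every block of $x^\dagger$ is $\mathbf e_0$, the coordinate vector of the zero polynomial.

The point $P_\Omega(0)$ is unique, so it is fixed by every such symmetry that fixes $x^\dagger$. Hence all its blocks equal one vector $(1-\theta)\mathbf e_0+z$, where $z_0=0$ and $z$ is invariant under dilations.

A nonzero polynomial of the family is fixed by at most $d$ dilations, so its orbit has at least $(p-1)/d$ elements. Consequently,

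$$\|z\|^2\le\|z\|_\infty\|z\|_1\le\frac d{p-1}\|z\|_1^2 .$$

The equation $\mathcal F_0z=\theta\mathcal F_0\mathbf e_0$ says that $\sum_Pz_Pe^{2\pi iP(t)/p}=\theta$ for all $t$. Averaging over $t$ and applying Lemma 2.2, we get

$$|\theta|\le\frac{d-1}{\sqrt p}\|z\|_1\le\frac{1-\lambda}4\|z\|_1 .$$

The constraint defining $\mathcal C$ gives

$$1+b\ge g\big((1-\theta)\mathbf e_0+z\big)\ge1-2|\theta|+(1-\lambda)\|z\|_1 ,$$

so $\|z\|_1\le2b/(1-\lambda)$. The squared relative error is therefore

$$\theta^2+\|z\|^2\le\Big(\frac{(d-1)^2}p+\frac d{p-1}\Big)\|z\|_1^2\le\frac{d^2}p\cdot\frac{4b^2}{(1-\lambda)^2}.$$

Since $1/p=2n/K$, this is (4.1). ■

Now fix $d$ and $\lambda$, let $0<b\le1$, and let $p\to\infty$, with $n$ arbitrary. Then $\varrho/\log(e/\varrho)\sim dn/K$. By Theorem 3.2, Remark 3.2 and (4.1), the smallest worst-case relative error on $\mathcal X$, over all designs of this size, has order exactly $b\sqrt{n/K}$. No convex constraint with a margin of order $b$ improves this order.

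For any signal in $\mathcal X$ and a Gaussian design of the same size, Theorem 3.1 gives w.h.p. the relative error

$$(1+o(1))\,\frac b{1-\lambda}\sqrt{\frac{2n\log(L/K)}K}.$$

On this class, the Gaussian design thus loses a factor of order $\sqrt{\log(L/K)}$.

**Example 4.2** (The experiment of [10]). That experiment uses $K=1500$, $L=2000$, $n=50$, $\lambda=0.4$, $b=0.05$ and $\sigma=10^{-3}$, with nonzero entries uniform on $[-2,2]$. Replacing $g(x^\dagger)$ by its mean gives $s\approx4.72$. Solving (3.1) then gives $\tau\approx0.49$, $r\approx0.19$ and $R\approx0.225$.

| Quantity | Squared error divided by $L$ |
|---|---|
| Formula (3.7) | $2.5\times10^{-5}$ |
| Formula (3.7) with $\sigma=0$ | $1.5\times10^{-5}$ |
| Reported in [10] after 218 iterations | $6.48\times10^{-5}$ |
| Least squares on the true support, about $n\sigma^2/L$ | $2.5\times10^{-8}$ |

Table 1: The asymptotic formula evaluated at the parameters of [10].

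This comparison is only indicative. The reported value belongs to a finite iterate, and the terms involving $\sqrt{n/K}$ are not negligible at these sizes. It suggests that the buffer, rather than the noise, sets the order of magnitude of the reported error.

## 5. Conclusion

In the sparse Gaussian elastic net model (A1)–(A4), selecting the minimum-norm solution asymptotically improves on the worst feasible point by at most 25 percent. When $K/L\to0$, the relative improvement vanishes (Theorem 3.1).

For block sign signals in the stated range of dimensions, an error proportional to the buffer persists for every design and every convex constraint with that margin (Theorem 3.2). Its order is attained in Example 4.1.

These bounds apply to every algorithm whose limit is the minimum-norm solution. They do not cover early stopping, refitting, or selection by minimizing $\|\cdot\|_1$ over $\Omega$. Such changes, or a smaller buffer, are needed to go below them.
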